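# Almost affine restrictions of Hölder monotone operators on Banach spaces of insufficient type

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask how nonlinear the single-valued operator in a monotone inclusion problem can be. Let $0<\nu\le1$, and let $X$ be a real Banach space that does not have type $1+\nu$. We prove that every $\nu$-Hölder monotone operator from $X$ to $X^*$ is affine, up to an arbitrarily small uniform error, on the unit ball of an infinite-dimensional subspace with the same supremal type as $X$. For UMD spaces the condition on type is also necessary. As an application, we determine which finite direct sums of the spaces $\ell_p$ and $L_p$, $1<p<\infty$, admit a monotone surjection onto their dual that is $\nu$-Hölder on bounded sets. For $1<p<2$ and $1<q<\infty$, a Lipschitz monotone surjection exists on $\ell_p\oplus\ell_q$ exactly when $1/p+1/q=1$, and on $L_p\oplus L_q$ exactly when $1/p+1/q\le1$.

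## 1 Introduction

Consider a real Banach space $X$, a monotone operator $N:X\to X^*$ and a maximal monotone operator $M:X\to2^{X^*}$. The monotone inclusion problem asks for a solution of

$$0\in Nx+Mx. \tag{1}$$

Tseng [24] gave a splitting method for (1) in Hilbert spaces when $N$ is Lipschitz continuous. Shehu [22] carried it over to 2-uniformly convex, uniformly smooth spaces. Sunthrayuth et al. [23] treated (1) with a fixed point constraint in reflexive spaces.

Recently, Ogwo, Zinsou, Abass and Oyewole [17] studied an inertial Halpern-type version for finitely many inclusions. Their operators $N_1,\dots,N_m$ are monotone and Lipschitz, and their space carries a strongly convex function that is bounded on bounded sets. In both of their experiments the operators $N_i$ are affine. The only non-Hilbertian experiment uses a multiple of the identity plus a constant on $\ell_3$, although the identity does not map $\ell_3$ into $\ell_3^*=\ell_{3/2}$. This shortage of examples suggests a question.

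*Outside Hilbert space, how far from affine can the operators admitted in [17] be?*

Three lines of earlier work bear on it.

Kurzweil [11] and Bonic and Frampton [6] showed that real functions on $\ell_p$ which are smoother than the norm are severely restricted. Such functions can be studied by adding up their increments along well-chosen directions, and random signs connect their smoothness with type (see [8]). This approach applies to gradients, but a general monotone operator has no potential.

Lipschitz maps can also be linearized at small scales. Heinrich and Mankiewicz [10] used differentiation to pass from bi-Lipschitz embeddings to linear ones, and this needs a lower Lipschitz bound. Surjectivity is no substitute, because every infinite-dimensional Banach space has a Lipschitz map onto every separable Banach space (Bates [2]). Uniform affine approximation of all Lipschitz maps on small balls requires the domain or the target to be finite-dimensional [3].

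Finally, Milman's concentration method makes a real Lipschitz function almost constant on spheres of large finite dimension (see [15]). Odell and Schlumprecht [16] proved that the infinite-dimensional version of this statement is false in $\ell_p$.

We show that monotonicity gives a linearization which is infinite-dimensional and holds on a ball of fixed radius. The results are as follows.

1. If $X$ does not have type $1+\nu$, then finitely many $\nu$-Hölder monotone operators are simultaneously almost affine on the unit ball of an infinite-dimensional subspace with the same supremal type as $X$ (Theorem 4.5). This covers the operators of [17] whenever the space is not isomorphic to a Hilbert space. The condition on type is necessary in that setting and in UMD spaces (Corollary 4.6).
2. On $L_p$, $1<p<2$, a monotone operator with modulus of continuity $o(t^{p-1})$ is almost constant on the unit ball of a subspace isometric to $L_p$ (Corollary 4.7).
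3. If a reflexive space admits a locally $\nu$-Hölder monotone surjection onto its dual, then each of its subspaces without type $1+\nu$ has an infinite-dimensional subspace that embeds linearly into that dual (Theorem 5.1). For finite sums of reflexive $\ell_p$ and $L_p$ spaces this leads to a complete classification (Theorem 5.2).

To our knowledge these results are new. The classification cannot be obtained from type, cotype or moduli of convexity and smoothness alone, since it separates spaces that are finitely representable in each other.

Section 2 collects the tools. Section 3 describes the construction of the subspace, and Section 4 analyses it. Section 5 treats surjectivity, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $B_X$ for the closed unit ball of $X$, $L_p$ for $L_p[0,1]$, and $p'$ for the exponent conjugate to $p$. The symbols $r_1,r_2,\dots$ denote independent uniform random signs.

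**Definition 2.1** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$. A map $N$ *has modulus* $\omega$ if $\|Nx-Ny\|\le\omega(\|x-y\|)$ on its domain. It is *$\nu$-Hölder* if one can take $\omega(t)=Lt^\nu$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle f-h,x-y\rangle\ge0$ whenever $f\in Ax$ and $h\in Ay$.

**Definition 2.2** A Banach space $Y$ has *type* $s\in[1,2]$ if there is a constant $T$ such that

$$\mathbb E\Big\|\sum_l r_ly_l\Big\|\le T\Big(\sum_l\|y_l\|^s\Big)^{1/s}$$

for all finite families in $Y$. It has *cotype* 2 if the reverse inequality holds with $s=2$ and some $T>0$. The *supremal type* $p(Y)$ is the supremum of the types of $Y$.

A closed subspace of finite codimension has the same types as $Y$. For $1<p<\infty$, the spaces $\ell_p$ and $L_p$ have type $\min\{p,2\}$ and no larger type.

**Lemma 2.3** (Maurey and Pisier [14]) *If $Y$ is infinite-dimensional and $p=p(Y)$, then for every $n$ there are $w_1,\dots,w_n\in Y$ with $\frac12\|a\|_p\le\|\sum a_lw_l\|\le\|a\|_p$ for all $a\in\mathbb R^n$.*

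**Lemma 2.4** (Mazur; see [1]) *If $G\subset Y$ is a finite-dimensional subspace and $\beta>1$, there is a closed finite-codimensional subspace $W\subset Y$ such that $\|s\|\le\beta\|s+w\|$ for all $s\in G$ and $w\in W$.*

**Lemma 2.5** (see [1, 5]) *Let $1<s<2$ and $1<q<\infty$. All embeddings below are linear isomorphic embeddings.*

(i) *The space $\ell_s$ embeds into each of its closed infinite-dimensional subspaces.*

(ii) *If $\ell_s$ embeds into a finite direct sum, then it embeds into one of the summands.*

(iii) *The space $\ell_s$ embeds into $\ell_q$ if and only if $q=s$. It embeds into $L_q$ if and only if $q\le s$, and in that case $L_s$ also embeds into $L_q$.*

Part (ii) follows from (i), because a finite sum of strictly singular operators is strictly singular.

The second part of the next lemma is a form of the usual second moment estimate for the divergence on the discrete cube (compare [21]).

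**Lemma 2.6** *Let $\Phi:X\to X^*$ be bounded in norm by $b$ and have modulus $\omega_0$. Let $s\in X$, and let $(x_l)$ and $(y_l)$ be finite families in $X$. Then*

(i) $\operatorname{Var}\|\sum r_lx_l\|\le\sum\|x_l\|^2$;

(ii) *the random variable $Q=\langle\Phi(s+\sum r_lx_l),\sum r_ly_l\rangle$ satisfies*

$$(\mathbb EQ^2)^{1/2}\le b\Big(\sum_l\|y_l\|^2\Big)^{1/2}+\sum_l\|y_l\|\,\omega_0(2\|x_l\|).$$

*Proof* Part (i) follows from the Poincaré inequality on the cube, since changing $r_l$ changes the norm by at most $2\|x_l\|$.

For (ii), put $c_l=\frac12\omega_0(2\|x_l\|)$ and write

$$\Big\langle\Phi\Big(s+\sum_j r_jx_j\Big),y_l\Big\rangle=a_l+r_lb_l,$$

where $a_l$ and $b_l$ do not depend on $r_l$. Then $|a_l|\le b\|y_l\|$, $|b_l|\le c_l\|y_l\|$ and $Q=\sum r_la_l+\sum b_l$.

For $j\ne l$, write $a_l=a_{lj}+r_jb_{lj}$, where $a_{lj}$ and $b_{lj}$ depend on neither $r_l$ nor $r_j$. Then $|b_{lj}|\le c_j\|y_l\|$ and $\mathbb E(r_la_lr_ja_j)=\mathbb E(b_{lj}b_{jl})$. Hence

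$$\mathbb E\Big(\sum r_la_l\Big)^2\le b^2\sum\|y_l\|^2+\Big(\sum c_l\|y_l\|\Big)^2.$$

The triangle inequality in $L_2$ gives (ii). □

The last lemma is a version of the generic continuity theorem for monotone operators (see [9] and [18, Sect. 2]). We repeat Kenderov's slicing argument, since we assume neither maximality nor an interior point.

**Lemma 2.7** *Let $X$ be reflexive and let $A:X\to2^{X^*}$ be monotone. There is a residual set $\mathcal G\subset X^*$ with the following property. If $f\in\mathcal G\cap A\bar x$, $f_n\in Ax_n$, $f_n\to f$ and $(x_n)$ is bounded, then $x_n\to\bar x$.*

*Proof* Fix $R\in\mathbb N$. For an open set $V\subset X^*$, let $K(V)=\{x\in RB_X:Ax\cap V\ne\emptyset\}$. Let $O_R$ be the union of all open sets $V$ for which $K(V)$ is empty or has diameter at most $1/R$. It suffices to show that each $O_R$ is dense, for then $\mathcal G=\bigcap_RO_R$ has the stated property.

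Let $V$ be open with $K(V)\ne\emptyset$. Bounded subsets of reflexive spaces are dentable, so there is a nonempty slice $\{x\in K(V):\langle h,x\rangle>\alpha\}$ of diameter at most $1/R$. Choose $x_1$ in this slice, $f_1\in Ax_1\cap V$, and $t>0$ with $f_1+th\in V$.

If $x\in RB_X$, $f\in Ax\cap V$ and $\|f-f_1-th\|<\beta$, then

$$0\le\langle f-f_1,x-x_1\rangle\le t\langle h,x-x_1\rangle+2R\beta.$$

For small $\beta$ this puts $x$ in the slice. Thus $f_1+th\in V\cap O_R$. □

## 3 Proposed construction

The construction uses only the values of the operators on one ball.

**Assumption 3.1**

(A1) $Y$ is a closed infinite-dimensional subspace of a real Banach space $X$, and $p=p(Y)$.

(A2) $N_1,\dots,N_m:9B_X\to X^*$ are monotone and have a common modulus $\omega$.

(A3) One of the following holds as $t\to0$:

- (a) $p<2$ and $\omega(t)=o(t^{p-1})$;
- (b) $Y$ does not have type $p$, and $\omega(t)=O(t^{p-1})$.

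Put $F_ix=N_ix-N_i0$. Given finite-dimensional subspaces $E,G\subset X$, we call $E$ *$\eta$-flat over $G$* if

$$|\langle F_i(s+x),e\rangle|\le\eta\|e\| \tag{2}$$

for all $i$, all $s\in G$ and all $x,e\in E$ such that $\|s\|\le9$ and $\|s+x\|\le9$.

**Construction 3.2**

**Initialization:** Fix $\varepsilon>0$ and put

$$\theta(\delta)=\sqrt\delta+\omega(\sqrt\delta),\qquad \gamma_k=\frac{\varepsilon}{2^{k+2}(k+1)}.$$

Choose a nonincreasing sequence $\delta_k\in(0,1]$, and then $\eta_k\in(0,1/32]$, such that

$$\theta(\delta_k)\le\gamma_k,\qquad\theta(32\eta_k)\le2^{-k-6}\delta_k\qquad(k\ge1). \tag{3}$$

Start from $G_0=\{0\}$, and perform the following steps for $k=1,2,\dots$.

**Step 1:** Obtain $W_k\subset Y$ from Lemma 2.4 with $G=G_{k-1}$ and $\beta=2^{2^{-k}}$.

**Step 2:** Choose $u_1,\dots,u_d\in W_k$, with $1\le d\le k$, whose span $E_k$ is $\eta_k$-flat over $G_{k-1}$ and which satisfy

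$$\max_j\|u_j\|\le2,\qquad\min_{\sigma_j=\pm1}\Big\|\sum_j\sigma_ju_j\Big\|\ge\frac{k^{1/p}}8. \tag{4}$$

Put $G_k=G_{k-1}+E_k$.

**Step 3:** Take an Auerbach basis $(e_j)$ of $E_k$, that is, a basis of unit vectors whose coordinate functionals have norm one. Define $S_i$ linearly on $E_k$ by

$$S_ie_j=\tfrac18\big(F_i(4e_j)-F_i(-4e_j)\big).$$

**Output:** The closure $Z$ of $\bigcup_kG_k$, and the linear maps $S_i$ on $\bigcup_kG_k$.

**Remark 3.3** Suppose that the operators are $\nu$-Hölder, $0<\nu\le1$, and that $Y$ does not have type $1+\nu$. Then $p\le1+\nu$. Condition (a) holds if $p<1+\nu$, and (b) holds if $p=1+\nu$. When $p=1$, as for $\ell_1$, $L_1$, $c_0$ and $C[0,1]$, condition (a) asks only for uniform continuity. Other centres and radii are handled by considering $x\mapsto N_i(\bar x+rx)$.

## 4 Analysis of the construction

We first show that Step 2 can be performed. Consider, for fixed $d$ and $n=1,2,\dots$, random vectors

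$$\xi_{n,j}=\sum_{l\in I_{n,j}}r_lx_{n,l},\qquad j=1,\dots,d,$$

where $I_{n,1},\dots,I_{n,d}$ are disjoint finite sets. We call this system *fine* if $\mathbb E\|\xi_{n,j}\|\le1$ for all $n,j$ and

$$\sum_l\|x_{n,l}\|^2\to0,\qquad\sum_l\|x_{n,l}\|\,\omega(K\|x_{n,l}\|)\to0\quad\text{for every }K>0. \tag{5}$$

**Lemma 4.1** *Assume (A2). Let $(\xi_{n,j})$ be a fine system with $\mathbb E\|\xi_{n,j}\|\ge c>0$ for all $n,j$. Let $G\subset X$ be a finite-dimensional subspace and let $\eta>0$. Then the span of $\xi_{n,1},\dots,\xi_{n,d}$ is $\eta$-flat over $G$ with probability tending to one.*

*Proof* Write $\xi_n(a)=\sum_ja_j\xi_{n,j}$ for $a\in\mathbb R^d$. Let $\pi$ be the radial retraction onto $9B_X$, which is 2-Lipschitz. Then $\Phi_i=F_i\circ\pi$ is bounded and has modulus $t\mapsto\omega(2t)$.

On the compact set $9B_G\times[-36/c,36/c]^d$, consider the finitely many random functions of $(s,a)$ given by

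$$\|\xi_n(a)\|-\mathbb E\|\xi_n(a)\|\qquad\text{and}\qquad\langle\Phi_i(s+\xi_n(a)),\xi_{n,j}\rangle. \tag{6}$$

By Lemma 2.6 and (5), they tend to zero in probability at each point.

By Lemma 2.6(i), the event $\max_j\|\xi_{n,j}\|\le2$ has probability tending to one. On this event the functions (6) have a common modulus that is independent of $n$. Passing to a finite net, we see that they tend to zero uniformly in probability.

Jensen's inequality gives $\mathbb E\|\xi_n(a)\|\ge c\|a\|_\infty$. So, with probability tending to one,

$$\|\xi_n(a)\|\ge\tfrac c2\|a\|_\infty\quad\text{for all }a\in\mathbb R^d,$$

and all the pairings in (6) are at most $c\eta/(2d)$ in absolute value.

Fix such an outcome, and let $s,x,e$ be as in (2). Since $\|x\|\le18$, the coefficients of $x$ are at most $36/c$ in absolute value. Those of $e$ are at most $2\|e\|/c$. Summing over $j$ gives (2). □

**Lemma 4.2** *Under Assumption 3.1, Step 2 can be performed for every $k$.*

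*Proof* We first find a fine system in $W_k$ with $k$ groups such that

$$\liminf_n\mathbb E\Big\|\sum_j\xi_{n,j}\Big\|\ge\frac{k^{1/p}}4. \tag{7}$$

*Case (a).* Take $w_1,\dots,w_{nk}\in W_k$ from Lemma 2.3. Put $x_{n,l}=n^{-1/p}w_l$, and form $k$ groups of size $n$. Then $\|\xi_{n,j}\|\le1$ and $\|\sum_j\xi_{n,j}\|\ge k^{1/p}/2$. The sums in (5) are at most $kn^{1-2/p}$ and $kn^{1-1/p}\omega(Kn^{-1/p})$, and both tend to zero.

*Case (b).* Let $T_n$ be the best constant in the type $p$ inequality for $n$ vectors of $W_k$. Then $T_n\to\infty$, so $\mu_n=1/(2T_n^p)\to0$. Choose $x_{n,1},\dots,x_{n,n}\in W_k$ with

$$\sum_l\|x_{n,l}\|^p=k\mu_n,\qquad\mathbb E\Big\|\sum_lr_lx_{n,l}\Big\|\ge\tfrac12T_n(k\mu_n)^{1/p}\ge\frac{k^{1/p}}4.$$

Call $\|x_{n,l}\|^p$ the mass of $x_{n,l}$. At most $k$ vectors have mass greater than $\mu_n$. Delete them. This changes the expectation by at most $k(k\mu_n)^{1/p}$, which tends to zero.

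Distribute the remaining vectors among $k$ groups, always adding the next vector to a group of least mass. That group has mass at most $\mu_n$ before the addition, so every final mass is at most $2\mu_n$. Hence

$$\mathbb E\|\xi_{n,j}\|\le T_n(2\mu_n)^{1/p}=1.$$

Since $p\le2$ and $\omega(t)=O(t^{p-1})$, both sums in (5) are $O(\mu_n)$. Thus the system is fine and satisfies (7).

In either case, pass to a subsequence along which each $\mathbb E\|\xi_{n,j}\|$ converges, and discard the groups for which the limit is zero. This preserves (7), so at least one group remains, and Lemma 4.1 applies for large $n$. For every choice of signs, $\sum\sigma_j\xi_{n,j}$ has the same distribution as $\sum\xi_{n,j}$. By Lemma 2.6(i), the vectors $u_j=\xi_{n,j}$ therefore satisfy (4) with probability tending to one. Some outcome meets all the requirements of Step 2. □

Monotonicity has not been used so far. It enters through a quantitative form of Minty's test point argument. A related exact statement is that a maximal monotone operator with convex graph is affine [4, 13].

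**Lemma 4.3** *Let $F:9B_X\to X^*$ be monotone with modulus $\omega$. Let $x=\sum\lambda_jx_j$ be a convex combination of points of $4B_X$, and let $0<\delta\le1$. If $\sum\lambda_j\langle Fx_j,x_j-x\rangle\le\delta$, then*

$$\Big\|Fx-\sum\lambda_jFx_j\Big\|\le\theta(\delta).$$

*Proof* Let $\|h\|=1$ and $w=x+\sqrt\delta\,h$. Then

$$0\le\sum\lambda_j\langle Fx_j-Fw,x_j-w\rangle\le\delta-\sqrt\delta\,\Big\langle\sum\lambda_jFx_j-Fw,h\Big\rangle.$$

Since $\|Fw-Fx\|\le\omega(\sqrt\delta)$, we get $\langle\sum\lambda_jFx_j-Fx,h\rangle\le\theta(\delta)$. Take the supremum over $h$. □

The next lemma passes from the blocks to their whole span. We telescope over initial segments to control the pairings, and then over tails to control the norm. The second sum has summable errors because the operator is closer to affine on later tails.

**Lemma 4.4** *Assume (A2) and (3). Let $E_1,E_2,\dots$ be subspaces of $X$ with $1\le\dim E_k\le k$, and suppose that $E_k$ is $\eta_k$-flat over $G_{k-1}=E_1+\dots+E_{k-1}$. Suppose also that their algebraic sum is direct and that its natural projections $P_k$ onto $G_k$ have norm at most 2. Then the maps $S_i$ of Step 3 extend to bounded linear operators on the closed span $Z$, and*

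$$\|F_iz-S_iz\|\le\varepsilon\qquad(z\in B_Z).$$

*Proof* We drop the index $i$. Let $Z_k$ be the algebraic sum of $E_k,E_{k+1},\dots$, and put $P_0=0$.

*Small pairings.* Let $x\in Z_1$ with $\|x\|\le4$, and let $e\in B_{E_j}$. For $k>j$, put

$$s=P_{k-1}x,\qquad y=P_kx-s,\qquad\rho=\sqrt{32\eta_k}\le1.$$

Then $\|s\|\le8$, $\|s+y\|\le8$, $\|y\|\le16$ and $s+\rho e\in9B_{G_{k-1}}$. Monotonicity and two applications of (2) give

$$0\le\langle F(s+y)-F(s+\rho e),y-\rho e\rangle\le32\eta_k-\rho\langle F(s+y)-F(s+\rho e),e\rangle.$$

Now use $\|F(s+\rho e)-Fs\|\le\omega(\rho)$, and repeat the argument with $-e$. This yields

$$|\langle FP_kx-FP_{k-1}x,e\rangle|\le\theta(32\eta_k).$$

By (2), we also have $|\langle FP_jx,e\rangle|\le\eta_j\le\theta(32\eta_j)$. Summing and using (3), we obtain

$$|\langle Fx,e\rangle|\le\sum_{k\ge j}\theta(32\eta_k)\le2^{-j-5}\delta_j. \tag{8}$$

*Convex combinations in a tail.* Let $x,y\in Z_k\cap4B_X$. Each component of $y$ has norm at most 16, so (8) gives

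$$|\langle Fx,y\rangle|\le16\sum_{j\ge k}2^{-j-5}\delta_j\le\frac{\delta_k}2.$$

By Lemma 4.3 and (3), every convex combination of points $x_j\in Z_k\cap4B_X$ satisfies

$$\Big\|F\Big(\sum\lambda_jx_j\Big)-\sum\lambda_jFx_j\Big\|\le\gamma_k. \tag{9}$$

*A single block.* Let $e_1,\dots,e_d$ be the chosen basis of $E_k$. For $|a|\le4$, write $ae_j$ and $0$ as convex combinations of $\pm4e_j$. Since $F0=0$, (9) gives

$$\|F(ae_j)-aSe_j\|\le2\gamma_k.$$

Let $x=\sum a_je_j\in4B_{E_k}$, so that $|a_j|\le4$. The point $x/d$ is the average of the points $a_je_j$, and it is also a convex combination of $x$ and $0$. Hence $\|Fx-\sum F(a_je_j)\|\le2d\gamma_k$, and

$$\|Fx-Sx\|\le4k\gamma_k\qquad(x\in4B_{E_k}). \tag{10}$$

*Summation over tails.* Let $z\in Z_1\cap B_X$ have components $z_k\in E_k$, and put $t_k=z-P_{k-1}z$. The points $t_k$, $z_k$ and $t_{k+1}$ lie in $Z_k\cap4B_X$, and

$$\tfrac12(t_k+0)=\tfrac12(z_k+t_{k+1}).$$

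Two applications of (9) give $\|Ft_k-Fz_k-Ft_{k+1}\|\le4\gamma_k$. We have $t_1=z$, and $t_k=0$ for large $k$. Together with (10), this yields

$$\|Fz-Sz\|\le\sum_{k\ge1}4(k+1)\gamma_k=\varepsilon.$$

Since $F$ is bounded on $B_X$, the map $S$ is bounded on $Z_1$. Both $S$ and the estimate extend to $Z$ by continuity. □

We can now state the main result.

**Theorem 4.5** *Let Assumption 3.1 hold and let $\varepsilon>0$. There are a closed infinite-dimensional subspace $Z\subset Y$ with $p(Z)=p(Y)$ and bounded linear operators $S_i:Z\to X^*$ such that*

$$\|N_iz-N_i0-S_iz\|\le\varepsilon\qquad(z\in B_Z,\ i=1,\dots,m). \tag{11}$$

*In particular, this holds for $\nu$-Hölder monotone operators, $0<\nu\le1$, whenever $Y$ does not have type $1+\nu$.*

*Proof* By Lemma 4.2, Construction 3.2 can be carried out. Step 1 makes the sum of the nonzero spaces $E_k$ direct, with $\|P_j\|\le\prod_{k>j}2^{2^{-k}}\le2$. So $Z$ is infinite-dimensional, and Lemma 4.4 gives (11).

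If $Z$ has type $s$ with constant $T$, then (4) gives $k^{1/p}/8\le2Tk^{1/s}$ for every $k$. Hence $s\le p$. Since $Z\subset Y$, we also have $p(Z)\ge p$. The last assertion follows from Remark 3.3. □

The norm in (11) is that of $X^*$, not merely that of $Z^*$. This will be essential in Section 5.

**Corollary 4.6** *Let $0<\nu\le1$, and suppose that one of the following holds.*

(I) *$X$ is a UMD space.*

(II) *$\nu=1$, and $X$ carries a strongly convex function $g:X\to\mathbb R$ that is bounded on bounded sets.*

*Then the following are equivalent.*

(i) *$X$ does not have type $1+\nu$.*

(ii) *For every monotone $N:X\to X^*$ that is $\nu$-Hölder on bounded sets, and every $\varepsilon>0$, the map $N-N0$ is within $\varepsilon$ of a linear map on the unit ball of some infinite-dimensional subspace.*

*In case (II), these conditions hold exactly when $X$ is not isomorphic to a Hilbert space.*

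*Proof* In case (II), we recall why $X$ has cotype 2. Strong convexity gives

$$g(a+x)+g(a-x)\ge2g(a)+\kappa\|x\|^2$$

for some $\kappa>0$. Suppose that $\mathbb E\|\sum r_lx_l\|=1/2$, so that $\|x_l\|\le1/2$ for all $l$. Stop the partial sums when their norm first exceeds 1. By Doob's inequality this happens with probability at most $1/2$, and the stopped sum lies in $2B_X$. Taking expectations of $g$ gives

$$\tfrac\kappa4\sum\|x_l\|^2\le\sup_{2B_X}g-g(0).$$

So $X$ has cotype 2. By Kwapień's theorem [12], it then has type 2 exactly when it is isomorphic to a Hilbert space.

Theorem 4.5 shows that (i) implies (ii). Conversely, let $X$ have type $1+\nu$. Then it has an equivalent norm $|\cdot|\ge\|\cdot\|$ whose derivative is $\nu$-Hölder on its unit sphere. In case (II) we take a Hilbert norm. In case (I) we use the fact that type and martingale type coincide in UMD spaces, together with Pisier's renorming theorem (see [19] and [8, Chap. IV]).

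The derivative $N$ of the convex function $(|x|-\frac12)_+^2$ is monotone and $\nu$-Hölder on bounded sets. For $|u|=1$, it satisfies $N0=N(u/2)=0$ and $\|Nu\|\ge\langle Nu,u\rangle=1$. If a linear map $S$ is within $\varepsilon$ of $N$ at $u/2$ and $u$, then $\|Su\|\le2\varepsilon$, and so $1\le3\varepsilon$. Thus (ii) fails, even for one-dimensional subspaces. □

In $L_p$ the subspace can be a copy of the whole space. The proof combines Lemma 4.4 with the Haar-type systems used for linear narrow operators (see [20]).

**Corollary 4.7** *Let $X=L_p$ with $1<p<2$, and let (A2) hold with $\omega(t)=o(t^{p-1})$. For every $\varepsilon>0$ there is a subspace $Z$ isometric to $L_p$ such that $\|N_iz-N_i0\|\le\varepsilon$ for all $z\in B_Z$ and all $i$.*

*Proof* A *balanced sign* on a set $A$ is a function with integral zero that takes the values $\pm1$ on $A$ and vanishes elsewhere. Starting from $A_1=[0,1]$, choose successively a balanced sign $h_k$ on $A_k$, and put $A_{2k}=\{h_k=1\}$ and $A_{2k+1}=\{h_k=-1\}$.

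Any such sequence has the same joint distribution as the nonconstant Haar functions. Its partial sum projections therefore have norm one, and its closed span is isometric to the mean-zero subspace of $L_p$. That subspace contains an isometric copy of $L_p$, namely the functions that are odd about $1/2$.

To choose $h_k$, divide $A_k$ into $n$ sets of equal measure, and let $x_{n,l}$ be a balanced sign on the $l$th set. Every value of $\xi_n=\sum r_lx_{n,l}$ is a balanced sign on $A_k$, of norm $|A_k|^{1/p}$. Since $\|x_{n,l}\|\le n^{-1/p}$, this is a fine system with $d=1$. By Lemma 4.1, we can make each $\mathbb Rh_k$ as flat as required over the preceding span. Lemma 4.4 now gives an isometric copy $Z'$ of $L_p$ on which (11) holds with $\varepsilon/2$.

Identify $Z'$ with $L_p$, and build a second sequence $(h_k)$ inside it. Since $X^*$ has type 2,

$$\mathbb E\|S_i\xi_n\|=O(n^{1/2-1/p})\to0.$$

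We can therefore arrange that $\|S_ih_k\|\le2^{-k-2}\varepsilon\|h_k\|$ for all $i$ and $k$. For $z=\sum a_kh_k$ we have $\|a_kh_k\|\le2\|z\|$, so $\|S_iz\|\le\varepsilon\|z\|/2$. Any isometric copy of $L_p$ in this second span serves as $Z$. □

## 5 Application

We turn to the solvability of $f\in Nx+Mx$ as the right-hand side $f$ varies. The first theorem applies to $A=N+M$, and requires no coercivity or strong monotonicity.

**Theorem 5.1** *Let $X$ be reflexive, let $0<\nu\le1$, and let $A:X\to2^{X^*}$ be monotone. Let $D$ be the set of points having a neighbourhood on which $A$ is everywhere defined, single-valued and $\nu$-Hölder. Suppose that $A(D)$ is not meagre in $X^*$.*

*Then every closed subspace $Y\subset X$ without type $1+\nu$ contains a closed infinite-dimensional subspace $Z$, with $p(Z)=p(Y)$, that is linearly isomorphic to a subspace of $X^*$. In particular, either $X$ has type $1+\nu$ or $p(X)\ge p(X^*)$.*

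*Proof* Choose $\bar x\in D$ such that $A\bar x$ lies in the residual set of Lemma 2.7. For small $r>0$, the operator $Fx=A(\bar x+rx)-A\bar x$ is monotone and $\nu$-Hölder on $9B_X$. Lemma 2.7 gives

$$c=\inf_{\|x\|=1}\|Fx\|>0.$$

Apply Theorem 4.5 with $\varepsilon=c/2$. The resulting operator satisfies $\|Sz\|\ge\frac c2\|z\|$ on $Z$, so it is an isomorphic embedding. For the last assertion, take $Y=X$. □

For sums of Lebesgue spaces, this linear obstruction is the only one.

**Theorem 5.2** *Let $X=X_1\oplus\dots\oplus X_n$, where each $X_j$ is $\ell_{p_j}$ or $L_{p_j}$ with $1<p_j<\infty$, and let $0<\nu\le1$. Write $X=U\oplus V$, where $U$ collects the summands with $p_j<1+\nu$ and $V$ collects the others. The following are equivalent.*

(i) *There is a monotone surjection $N:X\to X^*$ that is $\nu$-Hölder on bounded sets.*

(ii) *Some locally $\nu$-Hölder monotone operator on an open subset of $X$ has nonmeagre range.*

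(iii) *For each summand $X_j$ of $U$ there is an index $k$ such that either*

- *$X_k=L_{p_k}$ and $1/p_j+1/p_k\le1$, or*
- *$X_j=\ell_{p_j}$, $X_k=\ell_{p_k}$ and $1/p_j+1/p_k=1$.*

(iv) *$U$ is linearly isomorphic to a subspace of $V^*$.*

*If these conditions hold with $\nu=1$, the operator in (i) can be chosen globally Lipschitz.*

*Proof* (i)⇒(ii). This follows from Baire's theorem.

(ii)⇒(iii). Suppose that $1<s<1+\nu$ and that $\ell_s$ embeds into $X$. By Theorem 5.1 and Lemma 2.5(i) and (ii), $\ell_s$ embeds into some $X_k^*$. By Lemma 2.5(iii), either $X_k=\ell_{p_k}$ and $p_k'=s$, or $X_k=L_{p_k}$ and $p_k'\le s$.

If $X_j=\ell_{p_j}$ is a summand of $U$, take $s=p_j$. If $X_j=L_{p_j}$ is a summand of $U$, take $s\in(p_j,1+\nu)$ so close to $p_j$ that no $p_k'$ lies in $(p_j,s]$. Then $\ell_s$ embeds into $X_j$, the first alternative is impossible, and the second gives $p_k'\le p_j$. In both cases (iii) follows.

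(iii)⇒(iv). An index $k$ as in (iii) has $p_k>2$, so $X_k$ is a summand of $V$. By Lemma 2.5(iii), $X_j$ embeds into $X_k^*$. Each $X_k^*$ is isomorphic to all its finite powers, so these embeddings combine into an embedding of $U$ into $V^*$.

(iv)⇒(i). We use the classical saddle point construction with an inf-sup condition (compare Brezzi [7]). Let $B:U\to V^*$ be an isomorphic embedding. On $V$ define

$$\varphi(v)=\sum_k\frac{\|v_k\|^{s_k}}{s_k},\qquad s_k=\min\{p_k,2\}\ge1+\nu.$$

This function is convex and grows faster than linearly. The derivative of its $k$th term is Lipschitz if $p_k\ge2$, and is the $(p_k-1)$-Hölder map $v_k\mapsto|v_k|^{p_k-1}\operatorname{sgn}v_k$ otherwise. Put

$$N(u,v)=\big(-B^*v,\ Bu+\varphi'(v)\big)\in U^*\oplus V^*.$$

The terms involving $B$ form a skew operator, so $N$ is monotone. It is $\nu$-Hölder on bounded sets, and globally Lipschitz when $\nu=1$.

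Let $(f,h)\in U^*\oplus V^*$. Since $B^*:V\to U^*$ is onto, the closed affine set $\{v:B^*v=-f\}$ is nonempty. By reflexivity, $\varphi-h$ attains its minimum on this set at some $v$. Then $h-\varphi'(v)$ annihilates $\ker B^*$, so it belongs to the closed subspace $B(U)$. Writing it as $Bu$, we obtain $N(u,v)=(f,h)$. □

## 6 Examples

**Example 6.1** Theorem 5.2 gives the largest $\nu\in(0,1]$ for which a monotone surjection $X\to X^*$ can be $\nu$-Hölder on bounded sets.

| $X$ | largest $\nu$ |
|---|---|
| $\ell_3$ | $1$ |
| $\ell_{3/2}$ | $1/2$ |
| $\ell_{3/2}\oplus\ell_3$ | $1$ |
| $\ell_{3/2}\oplus\ell_4$ | $1/2$ |
| $L_{3/2}\oplus\ell_3$ | $1/2$ |
| $L_{3/2}\oplus L_4$ | $1$ |

The spaces $\ell_{3/2}\oplus\ell_4$ and $L_{3/2}\oplus L_4$, normed in the same way, are finitely representable in each other. Their exponents differ, so finite-dimensional geometry does not determine the answer.

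**Example 6.2** Let $1<p<2$. The following operators show that several features of Theorem 4.5 cannot be improved.

(i) *The condition $o(t^{p-1})$ in (a) cannot be replaced by $O(t^{p-1})$.* On $\ell_p$ or $L_p$, the map $Jx=|x|^{p-1}\operatorname{sgn}x$ is monotone and $(p-1)$-Hölder. It satisfies $\|Ju-2J(u/2)\|=2^{2-p}-1>0$ for every unit vector $u$.

(ii) *Monotonicity is needed.* For $f\ne0$, the Lipschitz map $x\mapsto\|x\|f$ stays at uniform distance at least $\|f\|$ from all linear maps on the unit ball of every nonzero subspace.

(iii) *The linear term is needed.* On $\ell_p\oplus_2\ell_{p'}$, the monotone operator $(u,v)\mapsto(-v,u)$ is an isometry onto the dual.

(iv) *The error cannot be zero, and $Z$ cannot always have finite codimension.* The operator $Nx=(\tanh x_l)_l$ from $\ell_p$ to $\ell_{p'}$ is monotone and Lipschitz. It is not linear on any nontrivial segment through the origin. Moreover, the distance from the unit vectors $e_l$ to any closed finite-codimensional subspace tends to zero, while

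$$\|Ne_l-2N(e_l/2)\|=2\tanh\tfrac12-\tanh1>0.$$

## 7 Conclusion

On a Banach space without type $1+\nu$, every $\nu$-Hölder monotone operator is almost affine on the unit ball of an infinite-dimensional subspace with the same supremal type. This answers our question for the operators admitted in [17]: they all have such restrictions exactly when the space is not isomorphic to a Hilbert space. In reflexive spaces, the theorem converts surjectivity of a locally Hölder monotone operator into a linear embedding condition, which is also sufficient for finite sums of reflexive $\ell_p$ and $L_p$ spaces. We have proved the necessity of the type condition only in the cases of Corollary 4.6, and do not know whether it holds in every Banach space.
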